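# Confidence balls and optimal thresholding under priors with Pareto tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a random wavelet series whose coefficients are independent and symmetric, with Pareto tails of index $p$ and scale $C2^{-j\delta}$ at level $j$. It is observed in Gaussian white noise at sample sizes $n=2^N$. The loss is the $L_r$ norm, where $2\le r\le\infty$ and $\delta>\frac12+(\frac1p-\frac1r)_+$. We prove that confidence balls whose radius has the order of the best estimation error can have asymptotic coverage at almost every realization if and only if $r/2<\delta p$. For Rivoirard's Pareto prior and finite $r$, this is the condition under which the realizations lie in the weak Besov space $\mathcal W^*(r,p)$. The lower bound allows data-driven centres and radii, and full knowledge of the prior. When $r/2>\delta p$, a series test gives the exact price of coverage, and we find, along subsequences, the best attainable limit distribution of the loss. For finite $r$ it is attained by a hard thresholding rule. In the supremum norm, each quantile of the loss of that rule can be divided by two, and by no more.

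**Key Words:** confidence balls, lower bounds, Pareto distribution, semistable laws, wavelet thresholding, weak Besov spaces.

**AMS subject classification:** 62G15, 62G05, 62C10, 60F05.

## 1 Introduction

### 1.1 Motivation

Suppose that the wavelet coefficients of a function $f$ are observed in white noise of known level:
$$y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad z_{jk}\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad \varepsilon=\sigma/\sqrt n,\quad n=2^N. \tag{1.1}$$
Rivoirard (2001) models a sparse signal by drawing the $\beta_{jk}$ independently from shifted and truncated Pareto laws of index $p$ and scale $C2^{-j\delta}$. The model comes from the least favourable priors of weak Besov balls (Rivoirard (2006)). He proves that its realizations lie in $\mathcal W^*(r,p)$ exactly when $r/2<\delta p$. He also derives a soft thresholding procedure, ParetoThresh, which he assesses by simulation. We ask how well any procedure can do on these realizations. How small can its error be, and can a confidence ball certify an error of that size?

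For light-tailed priors, the known answers to the second question are favourable. Honest adaptive confidence bands do not exist over whole Hölder classes (Low (1997)), but they exist for self-similar functions (Giné and Nickl (2010)). Hoffmann and Nickl (2011) and Bull (2012) support this restriction by showing that it is negligible under wavelet priors with bounded coefficients. For Gaussian priors and the $L_2$ loss, Cox (1993) and Freedman (1999) showed that credible balls have poor coverage infinitely often at almost every realization. There, a constant enlargement of the radius repairs the defect, even when the smoothness is estimated (Szabó, van der Vaart and van Zanten (2015)).

For sparse and heavy-tailed wavelet priors, the closest results concern rates. Gamboa and Loubes (2005) estimate random multifractal series. Agapiou and Castillo (2024) and Agapiou, Castillo and Egels (2025) obtain posterior contraction rates up to logarithmic factors, the latter including the sparse zone of Donoho, Johnstone, Kerkyacharian and Picard (1996). To our knowledge, neither the limit distribution of the best loss nor the necessary size of a confidence ball has been found for the realizations of a Pareto prior.

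### 1.2 Outline

We take $2\le r\le\infty$ and $\delta>\frac12+(\frac1p-\frac1r)_+$, so that $f\in L_r$ almost surely. We first find the optimal rate of estimation under the prior. Rivoirard's threshold, computed with the true parameters, attains it.

Our main result, Theorem 3.1, is that confidence balls of this order exist for almost every realization if and only if $r/2<\delta p$. If $r/2\ge\delta p$, every sequence of such balls has lower limiting coverage zero at almost every realization. Unlike the defect found by Cox and Freedman, this cannot be repaired by a constant enlargement or by a change of method. Nor is it a cost of adaptation, since the prior is known. Theorem 3.2 gives the necessary enlargement through a series test, which is exact when $r/2>\delta p$.

The obstruction comes from a few isolated coefficients. They are slightly smaller than the largest noise variable of their level, so they cannot be located. When $r/2>\delta p$ they nevertheless carry the whole loss, which therefore does not concentrate. Theorem 4.1 identifies its best limit distribution and measures how far soft thresholding is from it. The same mechanism shows that a condition which Agapiou and Castillo (2024) suspected to be technical cannot be weakened (Proposition 4.1).

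Hiding one spike among many positions is a classical device: see Ingster and Suslina (2003) and, for bands, Hoffmann and Nickl (2011). Here we must also show that a data-driven radius cannot react to the spikes of one fixed function. For this we use the tensorization of maximal correlation due to Witsenhausen (1975). The form of our answers recalls the results of Feller (1946) and Martin-Löf (1985) on sums of heavy-tailed variables.

### 1.3 Contents

Section 2 describes the model and gives the rates of estimation. Section 3 deals with confidence balls, and section 4 with the limit distribution of the loss. All proofs are in section 5.

## 2 Estimation under Pareto priors

The letters $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $N$, $j$, $k$ or on the procedure considered.

### 2.1 Wavelet series and weak Besov spaces

Let $\psi$ be a bounded, compactly supported orthonormal wavelet, and let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized system on the circle $[0,1)$. We set the scaling coefficient to zero and write $f=\sum_{j,k}\beta_{jk}\psi_{jk}$.

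The function $\psi_{jk}$ is bounded by $K2^{j/2}$ and vanishes outside an arc $I_{jk}$ of length at most $K2^{-j}$. The arcs of one level are equally spaced, so they have bounded overlap. For large $j$, $\|\psi_{jk}\|_r=2^{j(1/2-1/r)}\|\psi\|_r$. For $2\le m\le\infty$,
$$\Big\|\sum_k u_k\psi_{jk}\Big\|_m\le K2^{j(\frac12-\frac1m)}\|u\|_{\ell_m}, \tag{2.1}$$
$$\Big\|\big(2^{j(\frac12-\frac1m)}\langle g,\psi_{jk}\rangle\big)_{j,k}\Big\|_{\ell_m}\le K_0\|g\|_m . \tag{2.2}$$
The first inequality follows from bounded overlap. The second is immediate for $m=2$ and $m=\infty$, and follows in between from the Riesz–Thorin theorem.

For finite $r$, the weak Besov space $\mathcal W^*(r,p)$ consists of the $f$ such that
$$\sup_{x>0}\;x^p\sum_j2^{j(\frac r2-1)}\,\#\{k:|\beta_{jk}|>x\}<\infty .$$

### 2.2 The prior model

Let $C,\delta,p>0$ and $\alpha_j=C2^{-j\delta}$. Under the prior $\Pi$, the $\beta_{jk}$ are independent and symmetric, their law depends only on $j$, and
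$$\Pi(|\beta_{jk}|>x)\le K(\alpha_j/x)^p\quad\text{for all }x>0, \tag{2.3}$$
$$\Pi(|\beta_{jk}|>x)\sim(\alpha_j/x)^p\quad\text{as }\max(x,\alpha_j/x)\to0. \tag{2.4}$$
In Rivoirard's prior this probability is $(\alpha_j/(x+\alpha_j))^p\mathbf 1_{x<\mu_j}$ with $\inf_j\mu_j>0$, so both conditions hold. They also hold for scaled Student and non-Gaussian symmetric stable coefficients. **Throughout the paper we assume (2.3), (2.4) and**
$$2\le r\le\infty,\qquad \delta>\tfrac12+\big(\tfrac1p-\tfrac1r\big)_+ . \tag{2.5}$$
In particular $2\delta p>\max(2,p)$.

We write $P_f$ for the law of the data (1.1) given $f$, and $\mathbb P$ for the joint law of $f$ and the data. Procedures are measurable functions of the data and may depend on $\Pi$. Nothing is assumed about the joint law of the noise for different $N$.

### 2.3 Rates of estimation

Put $a=\delta p-1>0$, $h=\frac12-\frac1r$ and $t_j=\sqrt{2j\log2}$. Let $J=J_N$ be the positive real solution of $C^p2^{-Ja}=(\varepsilon t_J)^p$, and set $t=t_J$ and $\lambda=\lambda_N=\varepsilon t$. Then
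$$2^j(\alpha_j/\lambda)^p=2^{-(j-J)a},\qquad e^{t^2/2}=2^J. \tag{2.6}$$
So $J$ is the level at which the largest coefficient and the largest noise variable both have order $\lambda$. The sequence $J_N$ increases and $J_N\sim Np/(2a)$. The sequence $\lambda_N$ decreases and $\lambda_{N+1}/\lambda_N\to2^{-1/2}$.

When $r\ge2\delta p$ we also set
$$\kappa=\frac ah,\qquad \rho=\rho_N=\|\psi\|_r2^{Jh}\lambda=\|\psi\|_rC^{p/\kappa}\lambda^{1-p/\kappa}\asymp\Big(\frac{\log n}{n}\Big)^{\frac12(1-\frac p\kappa)} .$$
By (2.5), $p<\kappa\le r$, and $\kappa=r$ exactly when $r=2\delta p$. Finally,
$$v_N=\begin{cases}n^{-(2\delta-1)/(4\delta)}&\text{if }r<2\delta p,\\ \rho_NN^{1/r}&\text{if }r=2\delta p,\\ \rho_N&\text{if }r>2\delta p.\end{cases}$$

We use two thresholding rules:
$$f^S=\sum_{j,k}\operatorname{sign}(y_{jk})(|y_{jk}|-\varepsilon\tau_j^S)_+\psi_{jk},\qquad \tau_j^S=\sqrt{2p\log_+(\varepsilon/\alpha_j)},$$
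$$f^H=\sum_{j,k}y_{jk}\mathbf 1_{|y_{jk}|>\varepsilon\tau_j^H}\psi_{jk},\qquad \tau_j^H=t_j+N^{1/4}+1 .$$
The first uses Rivoirard's threshold, with the true scale expressed in units of the noise. The second uses no parameter of the prior.

**Proposition 2.1.** *We have $\|f^S-f\|_r=O_{\mathbb P}(v_N)$, and*
$$\lim_{x\to0}\limsup_{N\to\infty}\;\sup_{\hat f}\;\mathbb P(\|\hat f-f\|_r\le xv_N)=0 .$$

## 3 Confidence balls for the realizations of the prior

A confidence ball is given by a centre $\hat f_N\in L_r$ and a radius $\hat R_N\in(0,\infty)$, both computed from the data. Its coverage at $f$ is
$$\operatorname{cov}_N(f)=P_f(\|\hat f_N-f\|_r\le\hat R_N).$$

### 3.1 The main result

**Theorem 3.1.** *There exist confidence balls with $\hat R_N=O_{\mathbb P}(v_N)$ and $\operatorname{cov}_N(f)\to1$ for $\Pi$-almost every $f$ if and only if*
$$\frac r2<\delta p .$$
*If $r/2\ge\delta p$, every sequence of confidence balls with $\hat R_N=O_{\mathbb P}(v_N)$ satisfies*
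$$\liminf_{N\to\infty}\operatorname{cov}_N(f)=0\quad\text{for $\Pi$-almost every }f.$$

For Rivoirard's prior and finite $r$, Theorem 3.1 of Rivoirard (2001) allows us to restate this. Confidence balls of optimal order exist in $L_r$ exactly when the realizations lie in $\mathcal W^*(r,p)$. The two properties agree even at the boundary $r=2\delta p$.

**Note.** A credible ball of fixed level centred at $f^S$ has radius $O_{\mathbb P}(v_N)$, by Proposition 2.1 and Markov's inequality. So does any smaller credible ball, and the theorem applies to these balls after any constant enlargement. Their coverage averaged over $f$ is at least the credible level. When $r/2\ge\delta p$, almost every $f$ has its own infinite sequence of sample sizes along which the coverage tends to zero.

### 3.2 The price of coverage

**Theorem 3.2.** *(i) Let $r\ge2\delta p$ and $0<\gamma<1$. Take any sequence of confidence balls, and let $R_N(f)=\inf\{x:P_f(\hat R_N\le x)\ge\gamma\}$. Then, for $\Pi$-almost every $f$,*
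$$\sum_N\Big(\frac{\rho_N}{R_N(f)}\Big)^\kappa=\infty\quad\Longrightarrow\quad\liminf_{N\to\infty}\operatorname{cov}_N(f)\le1-\gamma .$$
*(ii) Let $r>2\delta p$. If the deterministic radii $R_N$ satisfy $\sum_N(\rho_N/R_N)^\kappa<\infty$, the balls of radius $R_N$ centred at $f^H$, or at $f^S$, satisfy $\operatorname{cov}_N(f)\to1$ for $\Pi$-almost every $f$.*

Thus, when $r>2\delta p$, the radius
$$\rho_N(\log n)^{1/\kappa}(\log\log n)^{u}$$
gives limiting coverage one if $u>1/\kappa$. If $u\le1/\kappa$, it gives lower limiting coverage zero for every choice of centre.

For example, take $p=1$ and $\delta=2$, as in Figure 1(c) of Rivoirard (2001). Balls of optimal order exist for $2\le r<4$ and not for $r\ge4$. The best uniform error has order $(\log n/n)^{1/4}$, and a band wider than this by the factor $(\log n\,\log\log n)^{1/2}$ still fails.

## 4 Thresholding rules

### 4.1 The best limit distribution of the loss

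Let $r>2\delta p$ and $\omega\in[0,1)$. Consider the Poisson process of points $(l,u)$ in $(\mathbb Z-\omega)\times(0,\infty)$ whose intensity on the line $l$ is $2^{-la}pu^{-p-1}du$. Taking norms over its points, set
$$H_\omega=\big\|(2^{lh}u\mathbf 1_{u\le1})\big\|_{\ell_r},\qquad S_\omega=\big\|(2^{lh}\min(u,1))\big\|_{\ell_r}.$$
The mean numbers of terms larger than $x$ in these two families are
$$\nu_\omega(x)=\sum_{l:\,2^{lh}>x}2^{-la}\big((2^{lh}/x)^p-1\big),\qquad \nu^S_\omega(x)=\sum_{l:\,2^{lh}>x}2^{-la}(2^{lh}/x)^p .$$
Both have order $x^{-\kappa}$ because $p<\kappa$, and $\nu_\omega$ is continuous. Since $\kappa<r$, we have $0<H_\omega\le S_\omega<\infty$ almost surely. For finite $r$, $H_\omega^r$ is a positive semistable variable of index $\kappa/r$. For $r=\infty$, the distribution function of $H_\omega$ is $e^{-\nu_\omega(x)}$.

**Theorem 4.1.** *Let $r>2\delta p$, and let $N\to\infty$ along a subsequence on which $J_N\to\omega$ modulo 1.*

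*(i) The pair $\rho_N^{-1}(\|f^H-f\|_r,\|f^S-f\|_r)$ converges in distribution under $\mathbb P$ to $(H_\omega,S_\omega)$.*

*(ii) If $r<\infty$, every sequence of estimators satisfies*
$$\|\hat f_N-f\|_r\ge\|f^H-f\|_r-o_{\mathbb P}(\rho_N).$$

*(iii) If $r=\infty$, every sequence of estimators satisfies*
$$\|\hat f_N-f\|_\infty\ge\tfrac12\|f^H-f\|_\infty-o_{\mathbb P}(\rho_N).$$
*The constant $\frac12$ is sharp: for every $x>0$,*
$$\sup_{\hat f}\;\mathbb P(\|\hat f-f\|_\infty\le x\rho_N)\longrightarrow e^{-\nu_\omega(2x)} .$$

Every subsequence contains a further one on which $J_N$ converges modulo 1. Hence the inequalities in (ii) and (iii) hold along the whole sequence.

For finite $r>2\delta p$, knowledge of $(C,\delta,p)$ therefore gives no first-order improvement on $f^H$. The soft rule has the right order but not the right constant. Indeed $S_\omega>H_\omega$ almost surely for finite $r$, and direct integration gives
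$$\int_0^1\nu^S_\omega(x)\,d\omega=\frac\kappa p\int_0^1\nu_\omega(x)\,d\omega .$$

The estimators that attain the bound in (iii) depend on $x$. They put a peak of half height wherever the data suggest a possible spike, and truncate the result. The true spikes are among these peaks, although almost all the peaks are false. The supremum norm does not count the number of false peaks, which explains the difference between (ii) and (iii).

### 4.2 Posterior distributions and discussion

The posterior contains unlocated spikes even when the true function has none.

**Proposition 4.1.** *Let $r>2\delta p$, and let $f_0\in L_r$ be a fixed function with $\max_k|\langle f_0,\psi_{jk}\rangle|=o(2^{-j(\delta-1/p)})$. For every sequence $x_N\to0$,*
$$E_{f_0}\,\Pi(\|f-f_0\|_r\le x_N\rho_N\mid y)\longrightarrow0 .$$

Agapiou and Castillo (2024, Theorem 3) consider coefficients $2^{-j(s+1/2)}\zeta_{jk}$, where the $\zeta_{jk}$ are heavy-tailed with a finite moment of order $q\ge1$. For a truth of Hölder smoothness $s_0$, they obtain the minimax uniform rate up to logarithms, provided that $s\ge s_0+1/q$. They remark that this condition may be suboptimal.

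It cannot be weakened. If $0<s<s_0+1/q$, take Student variables with $p$ degrees of freedom, where $(s-s_0)_+<1/p<\min(s,1/q)$. Proposition 4.1 applies with $r=\infty$ and $\delta=s+\frac12$ to every $f_0$ of smoothness $s_0$. Its proof uses only the bound $|\langle g,\psi_{jk}\rangle|\le K2^{-j/2}\|g\|_\infty$, which also holds in their boundary-corrected basis. So the posterior contracts no faster than $(\log n/n)^{s_1/(2s_1+1)}$, where $s_1=s-1/p<s_0$.

Our results have three limits. They concern the white noise model. The upper bounds for $f^S$ use the true parameters and not the estimates of ParetoThresh. At $r=2\delta p$ we prove that convergence of the series in Theorem 3.2 is necessary, which is all that Theorem 3.1 requires, but we do not prove a converse.

## 5 Appendix: Proofs

We always take $N$ large. We write $\theta=\beta_{jk}/\varepsilon$ and $w=y_{jk}/\varepsilon=\theta+z$ for a generic coordinate, and $\varphi$ for the standard normal density. For an estimator $\hat f$, we put $\hat\beta_{jk}=\langle\hat f,\psi_{jk}\rangle$.

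### 5.1 Preliminary bounds

Integrating (2.3) gives
$$\mathbb E\min(|\beta_{jk}|,u)^m\le K\alpha_j^pu^{m-p}\qquad(m>p,\ u>0). \tag{5.1}$$
Since $a>0$, only finitely many $|\beta_{jk}|$ exceed 1, almost surely. Remove them, and choose $m\in(\max(r,p),2\delta p)$ if $r<2\delta p$, and $m\in(p,\kappa)$ otherwise. By (2.1) and (5.1), the $m$th moment of the $L_r$ norm of level $j$ is at most $K2^{j(m/2-\delta p)}$ in the first case and $K2^{j(hm-a)}$ in the second. Both decay geometrically, so the series for $f$ converges in $L_r$ almost surely.

*The soft rule.* Let $e^S_{jk}$ be the coefficients of $f^S-f$. They are independent and symmetric. If $T$ denotes projection on $[-\tau_j^S,\tau_j^S]$, then $e^S_{jk}/\varepsilon=(z-Tz)+(Tz-T(\theta+z))$. Hence
$$|e^S_{jk}|\le\min(|\beta_{jk}|,2\varepsilon\tau_j^S)+\varepsilon(|z_{jk}|-\tau_j^S)_+,\qquad \mathbb E(|z|-\tau_j^S)_+^m\le K\min(1,\alpha_j/\varepsilon)^p. \tag{5.2}$$
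The bound (2.3) remains true with any smaller exponent, and $\tau_j^S$ is logarithmic in $\varepsilon/\alpha_j$. So (5.1) and (5.2) give
$$\mathbb E|e^S_{jk}/\varepsilon|^m\le K\min(1,\alpha_j/\varepsilon)^{p'}\qquad(0<p'<\min(p,m)). \tag{5.3}$$

*The hard rule.* Let $e^H_{jk}$ be the coefficients of $f^H-f$. Let $G_{jk}=\{|z_{jk}|\le\tau_j^H-1\}$ and $e'_{jk}=e^H_{jk}\mathbf 1_{G_{jk}}$. Then
$$\sum_{j,k}\mathbb P(G_{jk}^c)\le\sum_j2^je^{-(t_j+N^{1/4})^2/2}\le Ke^{-\sqrt N/2}. \tag{5.4}$$
On $G_{jk}$, a coefficient can be kept only if $|\theta|>1$. If moreover $|\theta|\le\tau_j^H/2$, it can be kept only if $|z|>\tau_j^H/2$. By independence of $\theta$ and $z$,
$$\mathbb P\big(G_{jk},\ |w|>\tau_j^H,\ |\theta|\le\tau_j^H/2\big)\le K(\alpha_j/\varepsilon)^pe^{-(\tau_j^H)^2/8}. \tag{5.5}$$
With (2.3), this gives $\mathbb P(G_{jk},|w|>\tau_j^H)\le K(\alpha_j/(\varepsilon\tau_j^H))^p$. Also,
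$$|e'_{jk}|\le\min(|\beta_{jk}|,2\varepsilon\tau_j^H)+\varepsilon\tau_j^H\mathbf 1_{G_{jk}}\mathbf 1_{|w|>\tau_j^H}.$$

*Both rules.* The numbers $\tau_j^H$ and $1+\tau_j^S$ are at most $Kt(1+j/J)^{1/2}$. So, for $e=e^S$ and for $e=e'$,
$$\mathbb E|e_{jk}|^m\le K\alpha_j^p\lambda^{m-p}(1+j/J)^{m/2}\qquad(m>p). \tag{5.6}$$

Now let $r\ge2\delta p$ and $Z_j=\rho^{-1}\|\sum_ke_{jk}\psi_{jk}\|_r$. For finite $m\in(p,r]$, (2.1), (2.6) and (5.6) give
$$\mathbb EZ_j^m\le K2^{(j-J)h(m-\kappa)}(1+j/J)^{m/2}.$$
Let $1\le x\le2^J$ and $i=j-J-h^{-1}\log_2x$. The last bound becomes
$$\mathbb E(Z_j/x)^m\le Kx^{-\kappa}2^{ih(m-\kappa)}(1+|i|)^{m/2}.$$
Use a fixed $m\in(p,\kappa)$ when $i>0$ and a fixed $m\in(\kappa,r)$ when $i\le0$. Markov's inequality gives, for a small $\zeta>0$,
$$\mathbb P(Z_j>x2^{-\zeta|i|})\le Kx^{-\kappa}2^{-\zeta|i|}. \tag{5.7}$$
This holds for all $j$ if $r>2\delta p$, and for $i>0$ if $r=2\delta p$.

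### 5.2 Proof of Proposition 2.1

**Upper bounds.** If $r>2\delta p$, sum (5.7) over $j$.

If $r<2\delta p$, fix $m\in(\max(r,p),2\delta p)$. Define the real number $j_0$ by $C2^{-j_0\delta}=\varepsilon$, so that $v_N\asymp\varepsilon2^{j_0/2}$. With $i=j-j_0$, set
$$X_j=2^{im/2}\,2^{-j}\sum_k|e^S_{jk}/\varepsilon|^m .$$
By (2.1),
$$\|f^S-f\|_r\le\|f^S-f\|_m\le Kv_N\sum_jX_j^{1/m}.$$
By (5.3) with $m/(2\delta)<p'<p$, there are $K_1,\zeta>0$ such that $\mathbb EX_j\le K_12^{-2\zeta|i|}$. By (5.3) again, $\operatorname{Var}X_j\le K2^{im-j}$. The inequalities of Markov and Chebyshev give
$$\mathbb P(X_j>2K_12^{-\zeta|i|})\le\min\big(2^{-\zeta|i|},\,K2^{-j_0+(m+2\zeta)|i|}\big).$$
Use the second bound when $(m+2\zeta)|i|\le j_0/2$ and the first otherwise. We obtain a constant $K_2$ such that
$$\mathbb P(\|f^S-f\|_r>K_2v_N)\le K2^{-cN}. \tag{5.8}$$

If $r=2\delta p$, then (5.7) shows that the levels $j>J$ contribute $O_{\mathbb P}(\rho)$. Indeed, with $x=1$ it controls all but boundedly many of them, and each $Z_j$ with $j>J$ has a bounded moment. For the other levels we use the inequality of Rosenthal (1970): for independent centred $Y_i$ and $2\le r<\infty$,
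$$\mathbb E\Big|\sum Y_i\Big|^r\le K\sum\mathbb E|Y_i|^r+K\Big(\sum\mathbb EY_i^2\Big)^{r/2}.$$
Applying it at each point of the circle gives
$$\mathbb E\Big\|\sum_{j\le J}\sum_ke^S_{jk}\psi_{jk}\Big\|_r^r\le K\sum_{j\le J}2^{jr/2}\,\mathbb E|e^S_{j0}|^r+K\Big(\sum_j2^j\,\mathbb E|e^S_{j0}|^2\Big)^{r/2}.$$
By (5.6), each term of the first sum is at most $K\lambda^{r-p}\le K\rho^r$. By (5.3) with $1/\delta<p'<\min(p,2)$, the last term is at most $K(\varepsilon^{2-1/\delta})^{r/2}=K\varepsilon^{r-p}\le K\rho^r$. The total is at most $KN\rho^r$, as required.

**Lower bounds.** Let $u\ge1$ and $\pi_j=\mathbb P(3u<|\theta|\le4u)$. Consider levels $j$ such that
$$\pi_j\,e^{(4u+2)^2/2}\le\mathbb P(|\theta|\le1). \tag{5.9}$$
Let $g$ be the marginal density of $w$. Let $g_0$ and $g_1$ be the contributions to $g$ of the events $|\theta|\le1$ and $3u<|\theta|\le4u$. By (5.9), $g_1\le g_0$ on $[-4u-1,4u+1]$, so $\int\min(g_0,g_1)\ge\pi_j/2$.

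Any real number is at distance more than $u$ from all the values of $\theta$ in one of these two events. Hence, for any estimator,
$$\mathbb P(|\hat\beta_{jk}-\beta_{jk}|>u\varepsilon\mid y)\ge\frac{\min(g_0,g_1)}{g}(y_{jk}/\varepsilon).$$
Given $y$, the events on the left are independent, and the right side depends only on $y_{jk}$. So the indicators of these events stochastically dominate independent Bernoulli variables with parameters $\pi_j/2$.

If $r<2\delta p$, take $u=1$ and $j=\lceil j_0\rceil+i_0$ with $i_0$ large and fixed. By (2.3) and (2.4), (5.9) holds and $\pi_j\ge c$. With probability tending to one, at least $c2^j$ errors exceed $\varepsilon$. Then (2.2) gives a loss of at least $c\varepsilon2^{j/2}\asymp v_N$.

If $r\ge2\delta p$, take $u=t/8$ and $J-J/(2\delta p)\le j\le J$. Then
$$\pi_j\asymp2^{-j-(j-J)a}\le2^{-J/2},\qquad e^{(4u+2)^2/2}=2^{J/4+o(J)},\qquad \mathbb P(|\theta|>1)\le Kt^p2^{-J/2},$$
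so (5.9) holds. When $r=2\delta p$ we have $hr=a$. By (2.2), $\rho^{-r}\|\hat f-f\|_r^r$ then dominates $c\sum_j2^{(j-J)a}B_j$, where the $B_j$ are independent binomial $(2^j,\pi_j/2)$ variables. This sum has mean at least $cJ$ and bounded variance, which proves the claim. When $r>2\delta p$, use the single level $j=\lfloor J\rfloor-L$, with $L$ a fixed integer. With probability at least $1-\exp(-c2^{La})$, some error at this level exceeds $\lambda/8$, and the loss is then at least $c2^{-Lh}\rho$. Let $L\to\infty$. $\square$

### 5.3 Two lemmas on hidden coefficients

Fix $L\ge0$ and $0<b<1$. Call $(j,k)$ *hidden* if $j\ge J-L$ and $|\beta_{jk}|\le b\lambda$. Let $\mathcal F(L,b)$ be generated by the $\beta_{jk}$ with $j<J-L$ and by all the variables $\beta_{jk}\mathbf 1_{|\beta_{jk}|>b\lambda}$. It determines which indices are hidden, and the values of all the other coefficients.

Given $\mathcal F(L,b)$, the pairs $(\beta_{jk},y_{jk})$ are independent. A hidden coefficient has its prior law conditioned on $|\beta_{jk}|\le b\lambda$. For $j\ge J-L$, (2.3) and (2.6) give
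$$\mathbb P(|\theta|>u)\le K2^{-J}(t/u)^p\qquad(u>0), \tag{5.10}$$
and this remains true for the conditioned law. In this subsection, constants may depend on $L$, $b$ and $\eta$.

The first lemma says that large hidden coefficients cannot be located.

**Lemma 5.1.** *Let $0<\eta<b$, and let $\Lambda$ be the set of hidden indices with $|\beta_{jk}|>\eta\lambda$. Let $D$ be a set of indices determined by $\mathcal F(L,b)$ and $y$. For every $d\ge1$,*
$$\mathbb P(D\cap\Lambda\ne\emptyset,\ |D|\le d)\le Kd\,2^{-cJ}.$$

*Proof.* Let $b'=(1+b)/2$. By (2.3) and (2.6), $\mathbb E|\Lambda|\le K$. So the probability that $|y_{jk}|>b'\lambda$ for some index of $\Lambda$ is at most $K\,\mathbb P(|z|>(b'-b)t)\le K2^{-cJ}$. For a hidden index with $|y_{jk}|\le b'\lambda$, Bayes' formula and (5.10) give
$$\mathbb P\big((j,k)\in\Lambda\mid\mathcal F(L,b),y\big)\le\frac{\mathbb P(|\theta|>\eta t)\,\varphi(0)}{\mathbb P(|\theta|\le1)\,\varphi(b't+1)}\le K2^{-J}e^{(b't+1)^2/2}\le K2^{-cJ}.$$
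Sum this bound over the indices of $D$ of this kind. $\square$

The second lemma says that the probability of an event hardly depends on the hidden coefficients.

**Lemma 5.2.** *Let $\mathcal F=\mathcal F(0,\frac12)$. For every event $A$ determined by $\mathcal F$ and $y$,*
$$\mathbb E\big(\mathbb P(A\mid f)-\mathbb P(A\mid\mathcal F)\big)^2\le K2^{-cJ}.$$

*Proof.* The squared maximal correlation of a pair $(X,Y)$ is
$$\sup_F\frac{\operatorname{Var}\mathbb E(F(Y)\mid X)}{\operatorname{Var}F(Y)}.$$
For independent pairs $(X_i,Y_i)$, the maximal correlation between $(X_i)_i$ and $(Y_i)_i$ is the supremum of those of the pairs (Witsenhausen (1975)). The countable case follows from the finite one by approximation in $L_2$. We apply this given $\mathcal F$. It is then enough to bound by $K2^{-cJ}$ the squared maximal correlation of a hidden pair $(\theta,w)$.

Let $\mathbb EF(w)=0$, and let $E_\theta$ denote expectation given $\theta$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
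$$(E_\theta F-E_0F)^2\le(e^{\theta^2}-1)E_0F^2.$$
By symmetry of $\theta$ and (5.10), the density of $w$ at $x$ is $\varphi(x)\,\mathbb E[\cosh(\theta x)e^{-\theta^2/2}]\ge\varphi(x)/2$. Therefore
$$\operatorname{Var}(E_\theta F)\le2\,\mathbb E(e^{\theta^2}-1)\operatorname{Var}F(w).$$
Since $|\theta|\le t/2$, we have $e^{\theta^2}\le2^{J/2}$. With $u=2^{-J/(4p)}$, (5.10) gives
$$\mathbb E(e^{\theta^2}-1)\le2u^2+2^{J/2}\,\mathbb P(|\theta|>u)\le2u^2+Kt^p2^{-J/4}\le K2^{-cJ}.\qquad\square$$

### 5.4 Proof of Theorem 3.2

**Proof of necessity (i).** Let $\mathcal F_N$ be $\mathcal F(0,\frac12)$ at sample size $2^N$. These $\sigma$-fields increase with $N$, because $J_N$ increases and $\lambda_N$ decreases.

*Step 1: we replace the radius by an $\mathcal F_N$-measurable one.* Fix $0<\gamma'<\gamma$. Let $Q_N$ be the lower $\gamma'$-quantile of the law of $\hat R_N$ given $\mathcal F_N$. It is a function of $f$, and
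$$\mathbb P(\hat R_N<Q_N\mid\mathcal F_N)\le\gamma'\le\mathbb P(\hat R_N\le Q_N\mid\mathcal F_N).$$
The bound of Lemma 5.2 is summable in $N$. So, for almost every $f$,
$$P_f(\hat R_N<Q_N)\le\gamma'+o(1),\qquad P_f(\hat R_N>Q_N)\le1-\gamma'+o(1). \tag{5.11}$$
The first inequality implies that $Q_N\le R_N(f)$ for all large $N$.

*Step 2: spikes larger than $Q_N$ occur infinitely often.* Let $j_N$ be the least integer $j\ge J_N$ such that $K_02^{-jh}Q_N\le\lambda_N/8$, where $K_0$ is the constant of (2.2). It is $\mathcal F_N$-measurable, and its minimality gives
$$2^{-(j_N-J_N)a}\ge c\min\big(1,(\rho_N/Q_N)^\kappa\big).$$
The event
$$A_N=\{\lambda_{N+1}/2<|\beta_{j_Nk}|\le\lambda_N/2\ \text{ for some }k\}$$
belongs to $\mathcal F_{N+1}$.

Let $M_N$ be the number of indices with $j\ge J_N$ and $|\beta_{jk}|>\lambda_N/16$. Since $\mathbb EM_N\le K$, we have $\mathbb P(M_N>N^2)\le KN^{-2}$. So, almost surely for large $N$, at least half of the indices of level $j_N$ are hidden. By (2.4) and $\lambda_{N+1}/\lambda_N\to2^{-1/2}$, each of them has conditional probability at least $c(\alpha_{j_N}/\lambda_N)^p$ of producing $A_N$. By conditional independence and (2.6), almost surely for large $N$,
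$$\mathbb P(A_N\mid\mathcal F_N)\ge c\min\big(1,(\rho_N/R_N(f))^\kappa\big).$$
Lévy's extension of the Borel–Cantelli lemma states that events $A_N\in\mathcal F_{N+1}$ occur infinitely often almost surely on $\{\sum_N\mathbb P(A_N\mid\mathcal F_N)=\infty\}$ (Williams (1991), section 12.15). So $A_N$ occurs infinitely often for almost every $f$ at which the series of the theorem diverges.

*Step 3: the centre misses these spikes.* Let
$$D=\{(j_N,k):|\hat\beta_{j_Nk}|>\lambda_N/5\}.$$
Suppose that $A_N$ occurs and that $\|\hat f_N-f\|_r\le Q_N$. By (2.2), all the errors at level $j_N$ are at most $\lambda_N/8$. Since $\frac15-\frac18>\frac1{16}$, we have $|D|\le M_N$. Since $\lambda_{N+1}/2>\lambda_N/3$ and $\frac13-\frac18>\frac15$, the set $D$ contains the spike given by $A_N$. Lemma 5.1, with $L=0$, $\eta=\frac13$, $b=\frac12$ and $d=N^2$, gives
$$\mathbb E\big[\mathbf 1_{A_N}P_f(\|\hat f_N-f\|_r\le Q_N)\big]\le KN^22^{-cJ_N}+KN^{-2}.$$
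This is summable, so the variable in brackets tends to zero almost surely. Along the $N$ for which $A_N$ occurs, (5.11) now gives
$$\operatorname{cov}_N(f)\le P_f(\|\hat f_N-f\|_r\le Q_N)+P_f(\hat R_N>Q_N)\le1-\gamma'+o(1).$$
Let $\gamma'$ increase to $\gamma$ along a sequence. $\square$

**Proof of sufficiency (ii).** Summing (5.7) over $j$ gives $\mathbb P(\sum_jZ_j>x)\le Kx^{-\kappa}$ for $0<x\le2^J$. With (5.4), for $\hat f=f^H$ or $f^S$,
$$\mathbb P(\|\hat f-f\|_r>R_N)\le K(\rho_N/R_N)^\kappa+K2^{-\kappa J_N}+Ke^{-\sqrt N/2}.$$
The right side is summable. Hence $\sum_N(1-\operatorname{cov}_N(f))<\infty$ for almost every $f$. $\square$

### 5.5 Proof of Theorem 3.1

**Proof of necessity.** Let $r\ge2\delta p$ and $\hat R_N=O_{\mathbb P}(v_N)$. Fix $\gamma\in(0,1)$. By Markov's inequality,
$$\Pi(R_N(f)>xv_N)\le(1-\gamma)^{-1}\,\mathbb P(\hat R_N>xv_N).$$
Suppose that $\sum_N(\rho_N/R_N(f))^\kappa$ is bounded on a set $G$ with $\Pi(G)>0$. Choose $x$ so that the last probability bound is at most $\Pi(G)/2$ for all large $N$. Integrating the series over $G$ then gives $\sum_N(\rho_N/v_N)^\kappa<\infty$. This is false, since $(\rho_N/v_N)^\kappa\ge1/N$.

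So the series diverges almost surely, and Theorem 3.2(i) gives $\liminf_N\operatorname{cov}_N(f)\le1-\gamma$. Let $\gamma$ increase to 1 along a sequence. $\square$

**Proof of sufficiency.** If $r<2\delta p$, take the centre $f^S$ and the radius $K_2v_N$. By (5.8), $\sum_N(1-\operatorname{cov}_N(f))$ has finite expectation. $\square$

### 5.6 Proof of Theorem 4.1

**Proof of (i).** Fix $L>0$ with $\pm L\notin\mathbb Z-\omega$, and fix $0<\eta<\frac14$. Call *window* the set of indices with $|j-J|\le L$. Let $B$ be the set of indices in the window with $|\beta_{jk}|>\eta\lambda$.

By (2.4) and (2.6), $2^j\,\mathbb P(|\beta_{jk}|>u\lambda)\to2^{-la}u^{-p}$ when $j-J\to l$. So the points $(j-J,|\beta_{jk}|/\lambda)$, $(j,k)\in B$, converge in distribution to the Poisson process of section 4.1 restricted to $[-L,L]\times(\eta,\infty)$. In particular $|B|=O_{\mathbb P}(1)$ and $\max_B|z_{jk}|=O_{\mathbb P}(1)$. The expected number of pairs in $B$ whose arcs meet is $O(2^{-J})$, so these arcs are disjoint with probability tending to one.

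In the window, $\tau_j^H/t\to1$, and $\tau_j^S/t\to1$ by (2.6). The limit process has no point with $u=1$. Hence, uniformly on $B$,
$$e^H_{jk}=-\beta_{jk}\mathbf 1_{|\beta_{jk}|\le\lambda}+o_{\mathbb P}(\lambda),\qquad |e^S_{jk}|=\min(|\beta_{jk}|,\lambda)+o_{\mathbb P}(\lambda).$$
When the arcs are disjoint, for either rule,
$$\rho^{-1}\Big\|\sum_Be_{jk}\psi_{jk}\Big\|_r=\big\|(2^{(j-J)h}e_{jk}/\lambda)_B\big\|_{\ell_r}.$$
These two norms converge jointly to the versions of $H_\omega$ and $S_\omega$ computed from the restricted process. Those versions increase to $H_\omega$ and $S_\omega$ as $\eta\to0$ and $L\to\infty$.

It remains to bound the other terms. By (5.4) we may assume that all the events $G_{jk}$ occur. By (5.7) with $x=1$, the levels outside the window contribute at most $K2^{-\zeta L}\rho$, except with probability $K2^{-\zeta L}$.

Consider now the indices of the window outside $B$. By (5.5) and (2.6), $f^H$ keeps none of them, with probability tending to one. For both rules, their errors are then bounded by
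$$Y_{jk}=\min(|\beta_{jk}|,\eta\lambda)+\varepsilon(|z_{jk}|-\tau_j^S)_+ .$$
For a fixed $m\in(p,r)$, (5.1), (5.2) and (2.6) give $\sum_k\mathbb EY_{jk}^m\le K_L\lambda^m(\eta^{m-p}+t^{p-m})$, where $K_L$ does not depend on $\eta$. By (2.1), these terms are negligible when $N\to\infty$ and then $\eta\to0$. Letting $L\to\infty$ last proves (i). $\square$

We record a consequence. Let $\Lambda_0$ be the set of indices of $B$ with $|\beta_{jk}|\le(1-\eta)\lambda$, and write
$$f-f^H=U+V,\qquad U=\sum_{\Lambda_0}\beta_{jk}\psi_{jk}.$$
For fixed $L$, the limiting probability that the window contains a coefficient with modulus in $((1-\eta)\lambda,\lambda]$ is $O(\eta)$. So the preceding bounds give, for every $\xi>0$,
$$\lim_{L\to\infty}\limsup_{\eta\to0}\limsup_{N}\;\mathbb P(\|V\|_r>\xi\rho)=0. \tag{5.12}$$
For an estimator $\hat f$, put $g=\hat f-f^H$, so that $\hat f-f=g-U-V$. By (5.12), it suffices for the lower bounds to compare $\|g-U\|_r$ with $\|U\|_r$ for fixed $L$ and $\eta$. Note that $g$ depends only on the data, and that Lemma 5.1 applies to $\Lambda_0\subset\Lambda$ with $b=1-\eta$.

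**Proof of (ii).** We have $\|U\|_r=O_{\mathbb P}(\rho)$. So, on the event $\|g\|_r>N\rho$, we have $\|g-U\|_r\ge\|U\|_r$ outside a set of vanishing probability.

Otherwise, let $D$ be the set of indices in the window with $\|g\mathbf 1_{I_{jk}}\|_r>\rho/N$. Bounded overlap gives $|D|\le K_LN^{2r}$. By Lemma 5.1, $D$ misses $\Lambda_0$ outside a set of vanishing probability. Restricting the norm to the union of the arcs of $\Lambda_0$, we then get
$$\|g-U\|_r\ge\|U\|_r-|\Lambda_0|\rho/N=\|U\|_r-o_{\mathbb P}(\rho).\qquad\square$$

**Proof of (iii).** Let $D$ consist of the $N$ indices of the window with the largest values of $\|g\mathbf 1_{I_{jk}}\|_\infty$, ties being broken in a fixed order. Let $M$ be the smallest of these $N$ values. With probability tending to one, two things happen.

First, $D$ misses $\Lambda_0$, by Lemma 5.1. Then $|g|\le M$ on the arcs of $\Lambda_0$, and $\|g-U\|_\infty\ge\|U\|_\infty-M$.

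Second, the arcs of $\Lambda_0$ meet at most $K_L|\Lambda_0|<N$ arcs of the window. Then $U$ vanishes on some arc of $D$, and $\|g-U\|_\infty\ge M$.

Adding the two inequalities gives $\|g-U\|_\infty\ge\frac12\|U\|_\infty$, which proves the first assertion. With (i) and the continuity of $\nu_\omega$, it follows that
$$\limsup_N\sup_{\hat f}\mathbb P(\|\hat f-f\|_\infty\le x\rho)\le e^{-\nu_\omega(2x)}.$$

For the converse, fix $0<\xi<x/2$. Let $A$ be the set of indices in the window with $|y_{jk}|>\eta\lambda/2$, and put $G=\frac12\sum_Ay_{jk}\psi_{jk}$. Let $g$ be the pointwise projection of $G$ on $[-(x-\xi)\rho,(x-\xi)\rho]$, and take $\hat f=f^H+g$. Outside the arcs of $\Lambda_0$ we have $U=0$, so $|g-U|\le(x-\xi)\rho$ there.

With probability tending to one, $\Lambda_0\subset A$. By independence, the expected number of pairs of distinct indices, one in $\Lambda_0$ and one in $A$, whose arcs meet is at most
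$$K_L\,\mathbb E|\Lambda_0|\max_{|j-J|\le L}\mathbb P(|y_{j0}|>\eta\lambda/2)\longrightarrow0.$$
Hence $G=U/2+o_{\mathbb P}(\rho)$ uniformly on the arcs of $\Lambda_0$.

Suppose that $\|f^H-f\|_\infty\le(2x-3\xi)\rho$ and $\|V\|_\infty\le\xi\rho/2$. Then $\|U/2\|_\infty\le(x-\xi)\rho$. The projection is a contraction which leaves $U/2$ unchanged, so $g=U/2+o_{\mathbb P}(\rho)$ on these arcs. Therefore
$$\|\hat f-f\|_\infty\le\|g-U\|_\infty+\|V\|_\infty\le(x-\xi/2)\rho+o_{\mathbb P}(\rho).$$
By (i) and (5.12), the lower limit of the supremum in the theorem is at least $e^{-\nu_\omega(2x-3\xi)}$. Let $\xi\to0$. $\square$

### 5.7 Proof of Proposition 4.1

Let $j=\lceil J\rceil$ and fix $0<\eta<\frac18$. Since $\lambda\asymp2^{-j(\delta-1/p)}$, the coefficients of $f_0$ at level $j$ are $o(\lambda)$. By (2.2), for large $N$, the event $\|f-f_0\|_r\le x_N\rho$ forces $|\beta_{jk}|\le2\eta\lambda$ for all $k$.

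Let $F(w)$ be the posterior probability that $|\theta|>2\eta t$. The posterior law of $|\theta|$ has density proportional to $\cosh(|\theta|w)e^{-\theta^2/2}$ with respect to its prior law. This family has monotone likelihood ratio in $|w|$, so $F$ is even and nondecreasing in $|w|$. Its expectation under any true value of the coefficient is therefore at least $\int F\varphi$.

For $|w|\le3t/4$, (5.10) shows that the marginal density $g$ of the observation satisfies
$$\frac{g(w)}{\varphi(w)}=\mathbb Ee^{\theta w-\theta^2/2}\le e+\mathbb P(|\theta|>1/t)\,e^{w^2/2}\le3 .$$
Hence, by (2.4) and (2.6),
$$\int F\varphi\ge\tfrac13\,\mathbb P\big(|\theta|>2\eta t,\ |\theta+z|\le3t/4\big)\ge\tfrac16\,\mathbb P(2\eta t<|\theta|\le4\eta t)\ge c\,\eta^{-p}2^{-j}$$
for large $N$, where $c$ does not depend on $\eta$. The posterior is a product measure and the observations are independent. So the expectation in the proposition is at most $(1-c\eta^{-p}2^{-j})^{2^j}\le\exp(-c\eta^{-p})$. Let $\eta\to0$. $\square$

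## References

Agapiou, S. and I. Castillo (2024). Heavy-tailed Bayesian nonparametric adaptation. *Annals of Statistics*, **52**, 1433–1459.

Agapiou, S., I. Castillo and P. Egels (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

Bull, A.D. (2012). Honest adaptive confidence bands and self-similar functions. *Electronic Journal of Statistics*, **6**, 1490–1516.

Cox, D.D. (1993). An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics*, **21**, 903–923.

Donoho, D.L., I.M. Johnstone, G. Kerkyacharian and D. Picard (1996). Density estimation by wavelet thresholding. *Annals of Statistics*, **24**, 508–539.

Feller, W. (1946). A limit theorem for random variables with infinite moments. *American Journal of Mathematics*, **68**, 257–262.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Annals of Statistics*, **27**, 1119–1140.

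Gamboa, F. and J.-M. Loubes (2005). Wavelet estimation of a multifractal function. *Bernoulli*, **11**, 221–246.

Giné, E. and R. Nickl (2010). Confidence bands in density estimation. *Annals of Statistics*, **38**, 1122–1170.

Hoffmann, M. and R. Nickl (2011). On adaptive inference and confidence bands. *Annals of Statistics*, **39**, 2383–2409.

Ingster, Yu.I. and I.A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer-Verlag, New York.

Low, M.G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, **25**, 2547–2554.

Martin-Löf, A. (1985). A limit theorem which clarifies the 'Petersburg paradox'. *Journal of Applied Probability*, **22**, 634–643.

Rivoirard, V. (2001). Bayesian thresholding with priors based on Pareto distributions. Prépublication 687, Laboratoire de Probabilités et Modèles Aléatoires, Universités Paris VI et Paris VII.

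Rivoirard, V. (2006). Nonlinear estimation over weak Besov spaces and minimax Bayes method. *Bernoulli*, **12**, 609–632.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, **8**, 273–303.

Szabó, B., A.W. van der Vaart and J.H. van Zanten (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics*, **43**, 1391–1428.

Williams, D. (1991). *Probability with Martingales.* Cambridge University Press, Cambridge.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, **28**, 100–113.
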